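\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\SYN}{\mathrm{SYN}}
\newcommand{\AM}{\mathsf{AM}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PS}{\mathsf{PSPACE}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\val}{\operatorname{val}}

\begin{document}

\begin{abstract}
Compositional abstractions of networks of stochastic switched systems rest on incremental stability, a dwell-time, and a small-gain condition. We ask how hard controller synthesis remains under these hypotheses. We consider affine subsystems with Gaussian noise, a row-sum small-gain condition, and no bound on the degrees of the network. The task is to approximate the least long-run fraction of unsafe subsystems, within a small fixed additive error and up to an output precision $\varepsilon$. Let the dwell-time be $\lceil\varepsilon^{-a}\rceil$, where $\varepsilon$ is small and $1/\varepsilon$ is given in unary. We prove that the problem is complete for Arthur--Merlin games with logarithmically many rounds if $a=0$, that it is $\PS$-complete if $0<a<1$, and that it is $\NP$-complete if $a>1$. Without dwell-time and at a small fixed precision, it is $\AM$-complete. The lower bounds hold for acyclic networks with arbitrarily small gains. The reason for the jump is that dwell-time counters form a memory that contraction does not erase. The $\PS$-hard plants forget their initial state in three steps, yet safety requirements force their controller to record a long interactive proof in its switching signals.
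\end{abstract}

\title[Dwell-Time and the Complexity of Synthesis]{Dwell-Time Governs the Complexity of Average-Safety Synthesis for Small-Gain Networks of Stochastic Switched Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

{\bf Motivations.} A finite Markov decision process (MDP) that approximates a network of $N$ stochastic systems on a grid has exponentially many states in $N$. Compositional methods avoid building it by abstracting one subsystem at a time~\cite{LSAZ22}. For switched subsystems, Lavaei, Soudjani and Zamani~\cite{LSZ19} do this under three hypotheses. Every mode is incrementally input-to-state stable ($\delta$-ISS), every subsystem respects a dwell-time, and the interconnection satisfies a small-gain condition.

The purpose of the abstraction is synthesis. In the traffic example of~\cite{LSZ19}, each controller is designed separately, with the neighbors treated as disturbances, and the authors point out that the result is suboptimal. This leaves a basic question open. How much of the difficulty of near-optimal synthesis do the three hypotheses remove? One might expect each of them to help: contraction shortens the relevant past, small gains weaken the interaction, and a dwell-time leaves fewer decisions to make.

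{\bf Contributions.} We answer this question for affine subsystems with Gaussian noise under a row-sum small-gain condition. Performance is measured by the long-run expected fraction of unsafe subsystems, which remains meaningful for all network sizes and for an infinite horizon. We do not study the probability that all subsystems stay safe together. The optimal value is to be approximated within a small constant, with a tolerance $\varepsilon$ on the outputs. Table~\ref{tab} summarizes the main result, Theorem~\ref{thm:main}.

\begin{table}[ht]
\caption{Complexity of approximating the optimal value. Here $n$ is the input size, $k_d$ and $1/\varepsilon$ are written in unary, $\varepsilon$ is small, and the degrees of the network are unrestricted.}
\label{tab}
\centering
\begin{tabular}{lll}
\toprule
Dwell-time $k_d$ & Precision $\varepsilon$ & Complete for\\
\midrule
$1$ (no constraint) & fixed & $\AM$\\
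$1$ (no constraint) & part of the input & $\AM[\log n]$\\
$\lceil\varepsilon^{-a}\rceil$, $0<a<1$ & part of the input & $\PS$\\
$\lceil\varepsilon^{-a}\rceil$, $a>1$ & part of the input & $\NP$\\
\bottomrule
\end{tabular}
\end{table}

Stability and small gain thus reduce the control problem to a game against chance with $O(k_d+\log(1/\varepsilon))$ rounds. Without dwell-time this is a real simplification: the problem is not even $\mathsf{coNP}$-hard unless the exponential hierarchy collapses~\cite{PSSV07}. A dwell-time, although imposed for the sake of stability, raises the complexity to $\PS$. The effect lasts until $k_d$ reaches $1/\varepsilon$, up to logarithmic factors. Beyond that point constant modes are nearly optimal. All lower bounds hold for acyclic networks of subsystems with at most two modes, dimension at most two, and arbitrarily small gains.

{\bf Related Works.} Recent results on abstractions concern compositional bisimulation relations~\cite{SSS26} and optimality under refinement of the abstraction~\cite{GL26}. For networked MDPs, local policies are nearly optimal under weak interaction and entropy regularization~\cite{ZQX22}. Local algorithms also solve static decision networks with random rewards and weak interactions~\cite{GGW14}. Those hypotheses are different from a small-gain condition on the state.

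Games against nature and succinctly described MDPs are $\PS$-hard in general~\cite{Pap85,MGLA00}. The closest results to ours are the hardness of approximating stochastic satisfiability problems. Condon, Feigenbaum, Lund and Shor~\cite{CFLS97} proved $\PS$-hardness for polynomially many rounds, and Drucker~\cite{Dru11} proved $\AM$-completeness for one challenge followed by one reply. The lower bound in the first row of Table~\ref{tab} is essentially a realization of Drucker's theorem by a network. In those problems the payoff may read the true outcome of any past coin. Our plants forget the noise, so it has to be recorded by the controller, who profits from falsifying the record and can hide a few false rounds in the time average. We build a reliable record from dwell-time constraints, and we prove the matching upper bounds. Ideas borrowed from the theory of interactive proofs are credited where they are used.

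\section{Networks of Stochastic Switched Systems}

\subsection{Notation}
We write $\Vert\cdot\Vert$ for the infinity norm and the matrix norm it induces. For $x=[x_1;\dots;x_N]$, we let $|x|\in\R^N$ be the vector of the norms $\Vert x_i\Vert$. Inequalities between vectors are entrywise. For binary words, $\dist$ is the Hamming distance. For a set $Y\subseteq\R$, $Y^\varepsilon$ is its closed $\varepsilon$-neighborhood.

\subsection{Interconnected Systems}
\begin{definition}
A network $\Sigma$ consists of $N$ subsystems with states $x_i\in\R^{n_i}$, finite mode sets $P_i$, and dynamics
\begin{align*}
x_i(k+1)&=f_{i,p_i(k)}(x(k))+R_i\varsigma_i(k),\qquad x_i(0)=0,\\
f_{i,p}(x)&=A_{i,p}x_i+\sum_{j\ne i}D_{ij,p}x_j+B_{i,p}.
\end{align*}
The $\varsigma_i(k)$ are independent standard normal vectors, and the initial modes are given. The output $y_i$ is the first coordinate of $x_i$. Its safe set $Y_i$ is a nonempty closed interval, possibly unbounded.
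\end{definition}

A \emph{policy} $\rho$ chooses all modes $p_i(k)$ from the history of the whole network up to and including $x(k)$, possibly at random. It has \emph{dwell-time} $k_d\ge1$ if no subsystem switches before time $k_d$, and consecutive switches of any one subsystem are at least $k_d$ steps apart. As in~\cite{LSZ19}, different subsystems may switch at different times.

Throughout the paper we fix $\mu\ge1$, $\theta\in(0,1)$ and $\bar n\ge2$.

\begin{assumption}\label{as}
All local dimensions are at most $\bar n$, and $\Vert B_{i,p}\Vert,\Vert R_i\Vert\le1$. There are norms $V_{i,p}$ with $\Vert\cdot\Vert\le V_{i,p}\le\mu\Vert\cdot\Vert$, and numbers $\kappa,\gamma_{ij}\ge0$, such that for all $i,p,x,x'$,
\begin{gather}
V_{i,p}\big(f_{i,p}(x)-f_{i,p}(x')\big)\le\kappa V_{i,p}(x_i-x_i')+\sum_{j\ne i}\gamma_{ij}\Vert x_j-x_j'\Vert,\label{eq:iss}\\
\kappa\mu^{1/k_d}+\mu\sum_{j\neq i}\gamma_{ij}\le\theta.\label{eq:sg}
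\end{gather}
\end{assumption}

The bounds on $B_{i,p}$ and $R_i$ fix the unit in which $\varepsilon$ is measured. Inequality~\eqref{eq:iss} says that the $V_{i,p}$ are multiple $\delta$-ISS Lyapunov functions. Inequality~\eqref{eq:sg} combines the usual dwell-time bound with a small-gain condition. We use row sums where~\cite{LSZ19} uses gains along cycles. Our hard networks have no cycles and arbitrarily small gains, so they meet either requirement.

\subsection{The Synthesis Problem}
The optimal \emph{risk} is
\[
J(Y)=\inf_\rho\ \limsup_{T\to\infty}\frac1{NT}\sum_{k=1}^T\sum_{i=1}^N\PP\{y_i(k)\notin Y_i\},
\]
where $\rho$ ranges over policies with dwell-time $k_d$. We define $J(Y^\varepsilon)$ in the same way from the sets $Y_i^\varepsilon$. Fix an accuracy $\eta\in(0,1)$.

\begin{definition}
An instance of $\SYN$ consists of a network with rational data that satisfies Assumption~\ref{as}, a rational number $\alpha$, and integers $k_d$ and $1/\varepsilon$ written in unary. The task is to distinguish
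\[
\text{YES: }\ J(Y)\le\alpha\qquad\text{from}\qquad\text{NO: }\ J(Y^\varepsilon)\ge\alpha+\eta.
\]
\end{definition}

Any method that computes the optimal risk with output precision $\varepsilon$ and error below $\eta/2$ solves $\SYN$. Decreasing $\varepsilon$ preserves both answers. Below, $C$ and the constants in $O(\cdot)$ depend only on $\mu,\theta,\bar n,\eta$, unless stated otherwise.

\subsection{Arthur--Merlin Games}
A \emph{game} with $m$ rounds is given by a Boolean circuit on \emph{transcripts} $(r_1,v_1,\dots,r_m,v_m)$. In round $t$, a uniformly random \emph{challenge} $r_t\in\{0,1\}^\ell$ is announced, and a prover then chooses a \emph{reply} $v_t$ of a fixed length. We write $h_t=(r_1,v_1,\dots,r_t,v_t)$ for the prefixes. The value of the game is the largest probability with which the prover can make the circuit accept.

The class $\AM[m(n)]$ consists of the problems that reduce in polynomial time to distinguishing value at least $2/3$ from value at most $1/3$, in games with $O(m(n))$ rounds. Any constant gap can be amplified by parallel repetition, and any constant number of rounds gives the same class $\AM$ as one round~\cite{BM88}. Polynomially many rounds give $\PS$~\cite{Sha92}. All classes are understood as classes of promise problems, with polynomial-time many-one reductions.

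\section{Upper Bounds from Incremental Stability}

We start with a pathwise estimate, which therefore holds under feedback. Let $\Gamma=[\gamma_{ij}]$, with zero diagonal, and let $G=\kappa\mu^{1/k_d}I+\mu\Gamma$. By~\eqref{eq:sg}, the row sums of $G$ are at most $\theta$.

\begin{lemma}\label{lem:forget}
Let Assumption~\ref{as} hold. Suppose that $x(k+1)=f_{p(k)}(x(k))+\zeta(k)$ and $x'(k+1)=f_{p(k)}(x'(k))+\zeta'(k)$, where consecutive switches of each $p_i$ are at least $k_d$ steps apart. Then
\begin{equation}\label{eq:forget}
|x(k)-x'(k)|\le\mu^2G^k|x(0)-x'(0)|+\mu^2\sum_{s<k}G^{k-1-s}|\zeta(s)-\zeta'(s)|.
\end{equation}
Under every policy, $(\E\Vert x_i(k)\Vert^q)^{1/q}\le C\sqrt q$ for all $i$, $k$ and $q\ge1$.
\end{lemma}

All proofs are collected in the Appendix.

Define the cost
\[
\chi(x)=\frac1N\sum_i\min\{1,\dist(y_i,Y_i)/\varepsilon\},
\]
and let $J_\chi$ be the optimal long-run average of $\E\chi$. Then
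\begin{equation}\label{eq:sandwich}
J(Y^\varepsilon)\le J_\chi\le J(Y).
\end{equation}
Let $S_H$ be the optimal value of $\sum_{k=1}^H\E\chi(x(k))$ from $x(0)=0$, when the initial modes may be chosen and the dwell-time applies only between consecutive switches. Let $X\le C$ bound $\E\Vert x_i(k)\Vert$ for all policies, and put
\[
k_f=\sum_{k\ge1}\min\{1,\mu^2X\theta^k/\varepsilon\}=O(\log(2/\varepsilon)).
\]

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as}, for every $H\ge1$,
\begin{equation}\label{eq:block}
\frac{S_H-k_f}{H}\le J_\chi\le\frac{S_H+k_f+2k_d}{H}.
\end{equation}
An instance of $\SYN$ reduces in polynomial time to a game with $O(k_d+\log(2/\varepsilon))$ rounds. If the state depends only on the modes and noises of the last $O(1)$ steps, then $O(k_d)$ rounds suffice.
\end{theorem}

For very long dwell-times this bound is far from tight, because feedback stops being useful.

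\begin{theorem}\label{thm:static}
There is a constant $C_0$ with the following property. If Assumption~\ref{as} holds and $k_d\ge C_0\,\varepsilon^{-1}\log^2(2/\varepsilon)$, then some constant choice of modes has risk at most $J(Y)+\eta/2$ with respect to the sets $Y_i^\varepsilon$. The restriction of $\SYN$ to such instances is in $\NP$.
\end{theorem}

\section{Games That Survive a Falsified Record}

A controller can misreport the noise at a few time instants, and slightly at all instants, at little cost in average risk. We therefore need games that are hard to win even when the prover picks most of the challenges. The next definition strengthens round-by-round soundness~\cite{CCH19}. In it, $\ell_*$ is an absolute constant that is fixed in the proof of Theorem~\ref{thm:hard}.

\begin{definition}\label{def:robust}
Consider a game with $m\ge4$ and $\ell\ge\ell_*+12\log_2m$. It is \emph{winning} if its value is at least $1-2^{-\ell/4}$. It is \emph{robustly losing} if one can assign to each prefix $h$ a set $\Lambda(h)$ of at most $2^{2\ell/3}$ challenges, so that every accepted transcript has fewer than $m/4$ rounds $t$ with $r_t\notin\Lambda(h_{t-1})$. We call the other rounds \emph{lucky}.
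\end{definition}

\begin{lemma}\label{lem:compile}
\leavevmode
\begin{itemize}
\item[(a)] A game of size $n$ with $j$ rounds can be turned, in time polynomial in $n$ and $2^j$, into a game with $4j$ rounds. The new game is winning if the original value is at least $2/3$, and robustly losing if that value is at most $1/3$.
\item[(b)] There is a polynomial $m_0$ such that a quantified Boolean formula of size $n$ can be turned, for any $m\ge m_0(n)$ and in time polynomial in $n$ and $m$, into a game with $m$ rounds. The game is winning if the formula is true, and robustly losing otherwise.
\end{itemize}
\end{lemma}

Part (a) uses randomness-efficient amplification, in the manner of~\cite{BGG93}. Part (b) modifies the protocol of Shamir and Shen~\cite{Sha92,She92}, in the spirit of~\cite{CFLS97}.

We next describe how a play is recorded. As in~\cite{CFLS95}, each round repeats the whole history in encoded form. Fix a code $\mathrm{Enc}$ from prefixes to $\{0,1\}^L$ with minimum distance at least $L/4$, where $L$ is a multiple of $\ell$ and is polynomial in the size of the game. A Reed--Solomon code concatenated with the Hadamard code, repeated $\ell$ times, will do. The \emph{word} of round $t$ is
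\[
W_t=\big(r_t\text{ repeated }L/\ell\text{ times},\ \mathrm{Enc}(h_t)\big)\in\{0,1\}^{2L}.
\]
Its positions are called \emph{columns}, and the first $L$ of them are \emph{challenge columns}. Challenge column $c$ carries bit number $i(c)$ of $r_t$.

The following lemma says that words written online cannot be assembled into an accepted transcript, in whatever order they are used.

\begin{lemma}\label{lem:forge}
Let the game be robustly losing, let $(\mathcal F_s)$ be a filtration, and let $\mathcal T$ be a set of at most $2m$ times. For $s\in\mathcal T$, let $w(s)\in\{0,1\}^{2L}$ be $\mathcal F_s$-measurable. Suppose that its first half is the repetition of a uniform string $r(s)\in\{0,1\}^\ell$ that is independent of $\mathcal F_{s-1}$. Then, with probability at least $1-4m^22^{-\ell/4}$, every accepted transcript satisfies
\begin{equation}\label{eq:forge}
\sum_{t=1}^m\min_{s\in\mathcal T}\dist(w(s),W_t)>\frac{mL}{400}.
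\end{equation}
\end{lemma}

Finally, the record must be checked by simple tests. We quote the existence of probabilistically checkable proofs of proximity~\cite{BGH06,DR06}.

\begin{lemma}\label{lem:pcpp}
For every $\delta>0$ there are $\beta>0$ and a polynomial-time algorithm that maps a circuit $\Psi(z)$ to a 3-CNF formula $\psi(z,\omega)$ with the following properties. If $\Psi(z)=1$, then some $\omega$ satisfies $\psi(z,\cdot)$. If $z$ differs from every satisfying assignment of $\Psi$ in more than a fraction $\delta$ of its entries, then every $\omega$ violates at least a fraction $\beta$ of the clauses.
\end{lemma}

We use it with $\delta=1/3200$ and with the $4mL$ variables $z_{t,c,b}$, where $t\le m$, $c\le 2L$ and $b\in\{0,1\}$. The circuit $\Psi$ accepts $z$ if there is an accepted transcript such that $z_{t,c,b}=1$ exactly when $W_t(c)=b$. It has polynomial size, since the transcript can be read off $W_m$.

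\section{Construction of Hard Networks}

\subsection{Subsystems and Tests}
Fix a rational gain $g\in(0,1)$, which may be arbitrarily small. We use four kinds of subsystems.
\begin{itemize}
\item A \emph{switch} has modes $0$ and $1$, initial mode $0$, and dynamics
\[
x^1(k+1)=p(k),\qquad x^2(k+1)=g\,p(k)\big(1-x^1(k)\big).
\]
Thus $x^2(k+1)=g\pi(k)$, where $\pi(k)=p(k)(1-p(k-1))$. We say that the switch is \emph{up} if $p(k)=1$, and that it \emph{rises} if $\pi(k)=1$.
\item A \emph{source} has dynamics $x(k+1)=\varsigma(k)$. There are $\ell$ sources, with states $\xi_1,\dots,\xi_\ell$. The bits $\mathbf 1\{\xi_i(k)>0\}$ form the challenge $r(k)$, which the controller sees before it chooses $p(k)$.
\item A \emph{delay} copies one coordinate of another subsystem, multiplied by $g$.
\item A \emph{monitor} implements a \emph{test} $F(k)\in I$, where $I$ is an interval and $F$ is a linear form in the signals $p,\pi,\xi$.
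\end{itemize}
Only switches have more than one mode, and only monitors have safe sets other than $\R$.

Suppose that every signal in a test at time $k$ is present in some state at time $k+1$, multiplied by a factor of at least $g^e$. Suppose also that the absolute values of the coefficients of each test sum to at most $Q$. Put $\sigma=g^{e+1}/Q$. The monitor has state $\sigma F(k)$ at time $k+2$ and safe set $\sigma I$, and its input gains sum to at most $g$. We choose
\begin{equation}\label{eq:eps}
\varepsilon=\tau\sigma,\qquad\tau=10^{-4},
\end{equation}
so that enlarging the safe set by $\varepsilon$ enlarges $I$ by $\tau$. With $V_{i,p}=\Vert\cdot\Vert$, Assumption~\ref{as} holds whenever $g\le\theta/(2\mu)$.

The tests come in at most six groups. We replicate monitors so that all groups have the same size, the tests within a group appear equally often, and at least half of all subsystems are monitors. Below, $M\ge1$ is a large absolute constant.

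\subsection{Memory from Dwell-Time}\label{sec:dwell}
Let $k_d=2m$. There are four \emph{banks} $\nu\in\{0,1,2,3\}$, each with $m$ \emph{slots} $\lambda=(\nu,t)$. The switches are:
\begin{itemize}
\item one \emph{leader} for each slot, with signals $p_\lambda,\pi_\lambda$;
\item two \emph{data switches} for each slot and column, with signals $p_{\lambda,c,b},\pi_{\lambda,c,b}$, $b\in\{0,1\}$;
\item one \emph{proof switch} for each bank and each variable $\omega$ of $\psi$;
\item two \emph{flags}. Bank $0,1,2$ or $3$ is \emph{active} when their modes are $00,01,11$ or $10$, respectively.
\end{itemize}
Each source is followed by a delay. Label the slots by distinct binary vectors of length $\lceil\log_24m\rceil$, and let $\mathcal U$ be the family of sets $\{\lambda:\langle u,\lambda\rangle\text{ is odd}\}$, for all binary vectors $u$. Any two slots are separated by half of the members of $\mathcal U$. The groups of tests are:
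\begin{itemize}
\item[(T1)] $\sum_\lambda\pi_\lambda=1$.
\item[(T2)] For each column $c$: $\sum_{\lambda,b}\pi_{\lambda,c,b}=1$.
\item[(T3)] For each $c$ and each $U\in\mathcal U$: $\sum_{\lambda\in U}\big(\pi_{\lambda,c,0}+\pi_{\lambda,c,1}-\pi_\lambda\big)=0$.
\item[(T4)] For each $c$: $\sum_{\lambda,b}p_{\lambda,c,b}=k_d$.
\item[(T5)] For each challenge column $c$: $\xi_{i(c)}-M\sum_\lambda\pi_{\lambda,c,1}\in[-M,0]$.
\item[(T6)] For each bank $\nu$ and each clause of $\psi$: bank $\nu$ is not active, or the clause holds for $z_{t,c,b}=p_{(\nu,t),c,b}$ and the proof switches of bank $\nu$.
\end{itemize}
A test in (T6) is a disjunction of at most five literals, so it is a linear inequality. We can take $e=1$ and $Q=12mM$.

Tests (T1)--(T3) ask that one word be written into one slot at each step, and (T5) asks that it contain the current challenge. The dwell-time then makes the word impossible to erase for $k_d$ steps. Test (T4) prevents the controller from keeping older words. Test (T6) asks that some bank hold an accepted transcript.

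\subsection{Memory from Precision}\label{sec:prec}
Let $k_d=1$. There is now one data switch $p_{t,c}$ for each round and column, and one proof switch for each variable $\omega$. Each source is followed by a delay, and the data switch $(t,c)$ is followed by a chain of $m-t$ delays. There are two groups of tests at time $k$:
\begin{itemize}
\item[(T5$'$)] For each $t$ and each challenge column $c$: $\xi_{i(c)}(k)-Mp_{t,c}(k)\in[-M,0]$.
\item[(T6$'$)] Each clause of $\psi$ holds for $z_{t,c,1}=1-z_{t,c,0}=p_{t,c}(k-m+t)$ and the current modes of the proof switches.
\end{itemize}
Here $e=m$ and $Q=3M$ suffice.

\begin{theorem}\label{thm:hard}
There are absolute constants $\eta_0>0$, $M$ and $\ell_*$ such that, for every $g$ and every game as in Definition~\ref{def:robust}, both networks above satisfy
\[
J(Y)\le\eta_0\ \text{ if the game is winning},\qquad J(Y^\varepsilon)\ge2\eta_0\ \text{ if it is robustly losing}.
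\]
Both are acyclic and are computable in time polynomial in the size of the game. The first has $k_d=2m$ and $\varepsilon=c_g/k_d$. The second has $k_d=1$ and $\varepsilon=c_g'\,g^m$. The positive constants $c_g,c'_g$ depend only on $g$.
\end{theorem}

\subsection{The Classification}
For a rational number $a\ge0$, let $\SYN_a$ be the restriction of $\SYN$ to instances with $k_d=\lceil\varepsilon^{-a}\rceil$ and $\varepsilon\le\varepsilon_0$. Here $\varepsilon_0$ is any sufficiently small constant, depending on $a,\mu,\theta,\bar n,\eta$.

\begin{theorem}\label{thm:main}
For every sufficiently small fixed $\eta>0$:
\begin{itemize}
\item[(i)] With $k_d=1$ and any sufficiently small fixed $\varepsilon$, $\SYN$ is $\AM$-complete.
\item[(ii)] $\SYN_0$ is $\AM[\log n]$-complete.
\item[(iii)] $\SYN_a$ is $\PS$-complete for $0<a<1$.
\item[(iv)] $\SYN_a$ is $\NP$-complete for $a>1$.
\end{itemize}
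The lower bounds hold for acyclic networks of subsystems with at most two modes, dimension at most two, and a common $\delta$-ISS Lyapunov function. They also hold if $\kappa$ and the row sums of $\Gamma$ must lie below any prescribed positive constant, on which the threshold for $\varepsilon$ in (i) then depends.
\end{theorem}

\begin{remark}
In case (iii), unlimited offline computation does not remove the difficulty. The proof of Theorem~\ref{thm:upper} replaces the network by a finite-horizon MDP with quantized noise. Suppose that these MDPs always had policies of polynomial circuit size whose cost per step is within $\eta/10$ of optimal. Such a circuit would be a certificate for a YES instance, and it could be checked by random simulation. This would give $\PS=\mathsf{MA}$.
\end{remark}

\section{Case Study}

\subsection{Road Traffic Network}
The ring of~\cite{LSZ19} has $k_d=1$ and dynamics
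\[
x_i(k+1)=0.39\,x_i(k)+0.36\,x_{i-1}(k)+8p_i(k)+\varsigma_i(k),\qquad p_i\in\{0,1\}.
\]
After the state is divided by $8$, Assumption~\ref{as} holds with $\mu=1$ and $\theta=0.75$, and we can take $X=4.4$. A precision of one vehicle corresponds to $\varepsilon=1/8$ and gives $k_f<16$. By~\eqref{eq:block}, the problem with horizon $H$ determines $J_\chi$ within $18/H$, for any number of cells. Our lower bounds concern worst-case networks and say nothing about this particular ring.

\subsection{One Family of Plants with Three Dwell-Times}
Consider the plants of Subsection~\ref{sec:dwell} that arise from quantified Boolean formulas. Their state depends only on the last three steps, and they are incrementally stable under arbitrary switching. Keep the plants, the safe sets and $\varepsilon$, and vary only the dwell-time. For $k_d=1$ the problem is in $\AM$, by the last statement of Theorem~\ref{thm:upper}. For $k_d=2m$ it is $\PS$-complete. For $k_d\ge Cm\log^2m$, with $C$ depending also on $g$, it is in $\NP$ by Theorem~\ref{thm:static}. The $\PS$-hardness is therefore produced by the constraint on the controller.

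\section{Discussion}
For affine Gaussian networks and the long-run fraction of unsafe subsystems, stability and small gain bound the number of rounds in which the controller must react to the noise. Precision contributes $\log(1/\varepsilon)$ rounds, and the dwell-time contributes $k_d$ rounds until it reaches about $1/\varepsilon$. A general method for near-optimal synthesis in polynomial time must therefore use more than these hypotheses, unless $\mathsf P=\PS$.

Three cases remain open. First, our hard networks have unbounded out-degree, and in Subsection~\ref{sec:dwell} their in-degree is of order $k_d$. We do not classify networks of bounded degree. Second, we do not settle dwell-times between $c_g/\varepsilon$ and $C_0\varepsilon^{-1}\log^2(2/\varepsilon)$. Third, Lemma~\ref{lem:compile}(a) takes time exponential in the number of rounds. For dwell-times strictly between logarithmic and polynomial, we therefore obtain hardness for $\AM[k_d]$ only under superpolynomial reductions.

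\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:forget}]
Let $\Delta(k)=|x(k)-x'(k)|$, $u(k)=|\zeta(k)-\zeta'(k)|$ and $\bar\kappa=\kappa\mu^{1/k_d}$. We iterate~\eqref{eq:iss} and pay a factor $\mu$ at each switch. Among $j$ consecutive times there are at most $1+j/k_d$ switches of a given subsystem. Hence
\[
\Delta(k)\le\mu^2\bar\kappa^k\Delta(0)+\sum_{s<k}\bar\kappa^{k-1-s}\big(\mu\Gamma\Delta(s)+\mu^2u(s)\big).
\]
By induction, $\Delta$ is bounded by the solution of $\bar\Delta(k+1)=G\bar\Delta(k)+\mu^2u(k)$ with $\bar\Delta(0)=\mu^2\Delta(0)$. This is~\eqref{eq:forget}.

For the moment bound, take $x'\equiv0$ and $\zeta'(k)=-f_{p(k)}(0)$. Then $u_i(k)\le1+\Vert R_i\varsigma_i(k)\Vert$, whose $L^q$ norm is at most $C\sqrt q$. Now apply Minkowski's inequality and the bound on the row sums of $G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a policy and a time $k_0$. Consider a copy of the network that starts from $0$ at time $k_0$ and receives the same modes and noises. By Lemma~\ref{lem:forget}, the expected costs of the two networks at time $k_0+k$ differ by at most $\min\{1,\mu^2X\theta^k/\varepsilon\}$. The sum of these differences is at most $k_f$.

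Conditionally on the history up to $k_0$, the modes form an admissible strategy in the problem that defines $S_H$. So every block of $H$ steps costs at least $S_H-k_f$. This is the lower bound in~\eqref{eq:block}.

For the upper bound, take a strategy whose cost is arbitrarily close to $S_H$, with deterministic initial modes. Repeat the following cycle. Hold all modes for $k_d$ steps, switch to those initial modes, and hold them for $k_d$ steps. Then apply the strategy for $H$ steps to a copy started from $0$. The controller can run this copy, because it recovers $R_i\varsigma_i$ from the observed states. The dwell-time is respected, and a cycle costs at most $2k_d+k_f$ more than the strategy. This proves~\eqref{eq:block}.

Choose $H=\lceil20(k_f+2k_d)/\eta\rceil$, so that $|J_\chi-S_H/H|\le\eta/20$. Generate each coordinate of the noise from a uniform variable by the normal quantile function. Let $\hat\varsigma$ be a rational approximation computed from the first $O(\log(2/\varepsilon))$ bits of these variables. By~\eqref{eq:forget}, enough bits ensure that replacing $\varsigma$ by $\hat\varsigma$ changes the expected cost per step by at most $\eta/20$, under every strategy. Observing past noises or independent random bits does not change the value of a fully observed MDP. So the quantized problem has value $S_H/H\pm\eta/20$ per step.

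The quantized problem is a game with $H+O(1)$ rounds, in which the challenges are the noise bits and the replies are the modes. At the end, the circuit rejects if the dwell-time was violated. Otherwise it simulates the network and uses a last challenge to accept with probability equal to one minus the average cost, within $\eta/20$. All numbers have polynomial length. By~\eqref{eq:sandwich}, the value is at least $1-\alpha-3\eta/20$ for a YES instance, and at most $1-\alpha-17\eta/20$ for a NO instance. Parallel repetition amplifies this gap.

If the state depends only on the last $O(1)$ steps, the network and its copy agree after $O(1)$ steps. The same argument then applies with $k_f=O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:static}]
Choose an integer $b=O(\log(2/\varepsilon))$, $b\ge1$, with $\mu^2X\theta^b/\varepsilon\le\eta/10$. For a mode vector $\bar p$, let $\hat J(\bar p)$ be the expected cost after $b$ steps from $0$ with constant modes $\bar p$. By Lemma~\ref{lem:forget}, the long-run cost of $\bar p$ is at most $\hat J(\bar p)+\eta/10$. We claim that
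\begin{equation}\label{eq:static}
J_\chi\ge\min_{\bar p}\hat J(\bar p)-\eta/5.
\end{equation}

Fix a policy and a time $k\ge b$, and put $\bar p=p(k-b)$. Let $x'$ start from $0$ at time $k-b$, with constant modes $\bar p$ and the same noises as $x$. These noises are independent of $\bar p$, so $\E\chi(x'(k))\ge\min\hat J$.

On $[k-b,k]$ we regard $x$ as a trajectory with constant modes $\bar p$ and the additional disturbance
\[
u_i(s)=f_{i,p_i(s)}(x(s))-f_{i,\bar p_i}(x(s)).
\]
Let $I_i(k)$ indicate that subsystem $i$ switches in $(k-b,k]$. By~\eqref{eq:iss},
\[
\Vert u_i(s)\Vert\le2I_i(k)\Big(1+\mu\kappa\Vert x_i(s)\Vert+\sum_j\gamma_{ij}\Vert x_j(s)\Vert\Big).
\]
The last factor has $L^q$ norm at most $C\sqrt q$. The long-run average of $I_i(k)$ is at most $b/k_d$ on every path. Apply H\"older's inequality jointly in time and probability, with $q=\log k_d$. For each $i$ and each lag $j\in\{1,\dots,b\}$, the long-run average over $k$ of $\E\Vert u_i(k-j)\Vert$ is at most
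\[
C\sqrt q\,(b/k_d)^{1-1/q}\le Cb\sqrt{\log k_d}/k_d.
\]
By~\eqref{eq:forget}, the long-run average of $\E|\chi(x(k))-\chi(x'(k))|$ is therefore at most $\eta/10+Cb\sqrt{\log k_d}/(\varepsilon k_d)$. The second term is at most $\eta/10$ if $C_0$ is large. This proves~\eqref{eq:static}, and with~\eqref{eq:sandwich} it proves the first statement.

It follows that $\min\hat J\le\alpha+\eta/5$ for a YES instance, and $\min\hat J\ge\alpha+9\eta/10$ for a NO instance. Under constant modes each output is Gaussian, with mean and variance computable in polynomial time. So $\hat J(\bar p)$ can be computed within $\eta/10$ in polynomial time, and $\bar p$ is an $\NP$ witness.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compile}]
(a) Let $\ell_0$ be the challenge length of the given game, and put $m=4j$. For a prefix $h$ of that game, let $\val(h)$ be the optimal probability of acceptance from $h$. Let $\val(h,r')$ be the same quantity after the next challenge $r'$. Then $\val(h)=\E_{r'}\val(h,r')$ and $\val(h,r')=\max_v\val(h,r',v)$.

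We use the extractors of~\cite{GUV09}. For min-entropy $\ell/2$ and error $1/(7j)$, they have seed length $\ell_1=O(\log(\ell j))$ and at least $\ell/4$ output bits, and are computable in polynomial time. Choose $\ell$ polynomial in $n$, large enough for Definition~\ref{def:robust}, with $\ell\ge6(m+1)$ and $\ell/4\ge\ell_1+\ell_0$. We obtain a map
\[
\mathrm{Ext}:\{0,1\}^\ell\times\{0,1\}^{\ell_1}\to\{0,1\}^{\ell_1}\times\{0,1\}^{\ell_0}.
\]
For any function $F$ from its range to $[0,1]$, there are at most $2\cdot2^{\ell/2}$ strings $r$ with
\begin{equation}\label{eq:sampler}
\big|\E_uF(\mathrm{Ext}(r,u))-\E F\big|>\frac1{7j},
\end{equation}
where both expectations are uniform. Otherwise $2^{\ell/2}$ of them would deviate in the same direction, and the uniform distribution on those strings would contradict the extractor property.

For every set $S\subseteq\{1,\dots,m\}$ of size $j$, the new game maintains a list $(h^u)$ of prefixes of the old game, indexed by $u\in\{0,1\}^{\ell_1}$ and initially empty. The list changes only in rounds $t\in S$. In such a round, entry $u$ becomes $(h^{u'},r',v)$, where $(u',r')=\mathrm{Ext}(r_t,u)$ and $v$ is supplied as part of the reply $v_t$. The circuit accepts if, for every $S$, at least half of the final entries are accepted transcripts. Its size is polynomial in $n$ and $2^j$.

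Let $\Lambda(h_{t-1})$ be the set of $r$ for which~\eqref{eq:sampler} holds for some $S\ni t$, with $F(u',r')=\val(h^{u'},r')$ formed from the list of $S$. It has at most $2^{m+1+\ell/2}\le2^{2\ell/3}$ elements. In a round $t\in S$ that is not lucky, the average value of the list increases by at most $1/(7j)$. With optimal replies it also decreases by at most $1/(7j)$.

Suppose that the original value is at most $1/3$ and that $j$ rounds are not lucky. Take these rounds as $S$. The final average is at most $1/3+1/7<1/2$, so the transcript is rejected. Hence the game is robustly losing. If the original value is at least $2/3$, optimal replies win unless some round is lucky. This has probability at most $m2^{-\ell/3}\le2^{-\ell/4}$.

(b) We work over the field with $2^\ell$ elements. The arithmetization of~\cite{Sha92,She92} gives multivariate polynomials $F_0,\dots,F_E$ of degree at most $D$, where $E$ and $D$ are polynomial in $n$, with three properties:
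\begin{itemize}
\item $F_0$ can be evaluated in polynomial time;
\item $F_e(z)$ can be computed in polynomial time from $z$ and the values of $F_{e-1}$ at two points that are computable from $z$;
\item $F_E$ is the constant $1$ if the formula is true, and $0$ otherwise.
\end{itemize}
Let $m>4E$. Choose $\ell$ large enough for Definition~\ref{def:robust}, with $2^{2\ell/3}\ge2mDE$.

The game maintains, for each level $e$, a list of claims of the form ``$F_e(z)=y$''. Initially the only claim is $F_E(0)=1$, and the first challenge is ignored. Claims are never removed.

Before each reply, and for each level $e\ge1$ with a nonempty list, interpolate a curve $z_e(\cdot)$ through the two points associated with every claim of that level, at prescribed distinct arguments. The reply contains a univariate polynomial $\hat F_e$ of degree at most $2mD$, which is meant to be $F_{e-1}\circ z_e$. The circuit checks that the values of $\hat F_e$ at the interpolation nodes imply all claims of level $e$. The next challenge $r$ adds the claim $F_{e-1}(z_e(r))=\hat F_e(r)$ to level $e-1$. Each list has at most $m$ claims, so the curves have degree less than $2m$. At the end, the circuit checks all claims of level $0$ directly.

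If the formula is true, truthful replies always win. Suppose it is false. Let $\Lambda(h)$ be the set of $r$ at which some $\hat F_e\ne F_{e-1}\circ z_e$ from the last reply agrees with $F_{e-1}\circ z_e$. It has at most $2mDE$ elements.

Consider an accepted transcript, and follow the lowest level $e$ that contains a false claim. It starts at $E$ and never increases. As long as $e\ge1$, the consistency check forces $\hat F_e\ne F_{e-1}\circ z_e$. So every round $t\ge2$ that is not lucky lowers this level. Level $0$ is never reached, because the transcript is accepted. Counting the first round, at most $E<m/4$ rounds are not lucky.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:forge}]
At most one prefix has its codeword within distance $L/100$ of the second half of $w(s)$. Call it $h(s)$ if it exists. Let $\Lambda'(s)$ consist of $\Lambda(h(s))$ and the challenges that occur in $h(s)$, and let it be empty if $h(s)$ does not exist. For complete transcripts we take $\Lambda$ to be empty. The set $\Lambda'(s)$ is $\mathcal F_s$-measurable and has at most $2\cdot2^{2\ell/3}$ elements.

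Let $\mathcal E$ be the event that, for some $s<s'$ in $\mathcal T$, the string $r(s')$ is within distance $\ell/100$ of $\Lambda'(s)$. The binary entropy of $1/100$ is less than $1/12$, so a ball of this radius has at most $2^{\ell/12}$ elements. Therefore
\[
\PP(\mathcal E)\le2m^2\cdot2\cdot2^{2\ell/3+\ell/12-\ell}=4m^22^{-\ell/4}.
\]

Assume that $\mathcal E$ does not occur and that an accepted transcript violates~\eqref{eq:forge}. Say that time $s$ \emph{matches} round $t$ if $\dist(w(s),W_t)\le L/100$. In that case $h(s)=h_t$ and $\dist(r(s),r_t)\le\ell/100$. At most $m/4$ rounds are unmatched. So there are at least $m/2-1\ge m/4$ rounds $t\ge2$ such that $t-1$ and $t$ are both matched, say by $s$ and $s'$.

We have $s\ne s'$, since $h_{t-1}\ne h_t$. If $s'<s$, then $r(s)$ is close to $r_{t-1}\in\Lambda'(s')$, which is excluded. Hence $s<s'$. Since $r(s')$ is close to $r_t$, we get $r_t\notin\Lambda(h(s))=\Lambda(h_{t-1})$. So at least $m/4$ rounds are not lucky, contrary to Definition~\ref{def:robust}.
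\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The size, the absence of cycles, and the values of $\varepsilon$ follow from the constructions and~\eqref{eq:eps}. With $\beta$ from Lemma~\ref{lem:pcpp}, put
\[
\eta_0=\frac1{48\,(6400+4/\beta)}.
\]
Choose $M$ with $\PP\{|\xi_1(1)|>M\}\le\eta_0/2$, and $\ell_*$ with $2^{-\ell_*/4}\le\eta_0/2$. The exceptional probability in Lemma~\ref{lem:forge} is then below $0.1$.

\smallskip
\emph{First network, winning game.} After an initial transient, the controller follows a schedule of period $4m$.

At times $k\equiv\nu m+t-1$ it plays round $t$ of a new copy of the game in bank $\nu$, with challenge $r(k)$ and an optimal reply. It raises the leader of slot $(\nu,t)$ and the data switches $((\nu,t),c,W_t(c))$, and it lowers them $2m$ steps later. Thus all slots of bank $\nu$ are held at times $k\equiv(\nu+1)m,\dots,(\nu+2)m-1$. During these times the flags make bank $\nu$ active, which requires each flag to switch every $2m$ steps. At the first of these times, the proof switches of bank $\nu$ are set to a satisfying $\omega$ if the copy was won.

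The dwell-time is respected, and (T1)--(T4) always hold. A test in (T5) fails only if $|\xi_{i(c)}|>M$. A test in (T6) fails only if the copy in the active bank was lost. Hence $J(Y)\le\eta_0$.

\smallskip
\emph{First network, robustly losing game.} Fix any policy. Let $\mathcal F_s$ be the history up to and including the choice of $p(s)$. Let $\varphi_j(k)$ be the fraction of tests in group (T$j$) that fail at time $k$ by more than $\tau$. For a test with integer values, this just means that the test fails.

Call a pair $(s,c)$ of a time and a column \emph{clean} if the following hold at time $s$:
\begin{itemize}
\item exactly one leader rises;
\item exactly one data switch $(\lambda,c,b)$ of column $c$ rises, and $\lambda$ is the slot of that leader;
\item if $c$ is a challenge column, then $b=r_{i(c)}(s)$.
\end{itemize}
Define the word $w(s)$ as follows. Its first half is the repetition of $r(s)$. In the second half, $w(s)(c)=b$ if $(s,c)$ is clean, and $w(s)(c)=0$ otherwise. Then $w(s)(c)=b$ for every clean pair, and the hypotheses of Lemma~\ref{lem:forge} hold.

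Suppose that (T1) and the test of column $c$ in (T2) hold at time $s$. If the two rising switches lie in different slots, then half of the tests of column $c$ in (T3) fail. If $c$ is a challenge column and $b\ne r_{i(c)}(s)$, then its test in (T5) fails by more than $\tau$, unless $|\xi_{i(c)}(s)|\le\tau$. The last event has probability at most $\tau$. So the expected fraction of columns that are not clean at time $s$ is at most
\begin{equation}\label{eq:unclean}
\E\big[\varphi_1(s)+\varphi_2(s)+2\varphi_3(s)+\varphi_5(s)\big]+\tau.
\end{equation}

Fix $k\ge k_d$ and let $\mathcal T=\{k-k_d+1,\dots,k\}$. Let $u_c$ be the number of $s\in\mathcal T$ for which $(s,c)$ is not clean, and put $\bar u(k)=\sum_cu_c/(4mL)$. This is the fraction of pairs in the window that are not clean.

By the dwell-time, a switch rises at most once in $\mathcal T$, and if it does, it is still up at time $k$. The clean pairs of column $c$ therefore account for $k_d-u_c$ distinct data switches that are up at time $k$. Call the other data switches that are up at time $k$ \emph{stale}. If column $c$ passes (T4) at time $k$, it has exactly $u_c$ stale switches.

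Let $\nu$ be the active bank at time $k$, and let $z$ be the modes of its data switches. If $z$ is more than $\delta$-far from all satisfying assignments of $\Psi$, then $\varphi_6(k)\ge\beta/4$ by Lemma~\ref{lem:pcpp}. Otherwise $z$ differs in at most $4\delta mL=mL/800$ entries from the encoding of an accepted transcript, with words $W_1,\dots,W_m$.

In the latter case, let $s_t\in\mathcal T$ be the time at which the leader of $(\nu,t)$ rose, or any time in $\mathcal T$ if it did not. Suppose that the switch $((\nu,t),c,W_t(c))$ is up and not stale. Then it rose at a clean pair $(s,c)$, together with that leader. Hence $s=s_t$ and $w(s_t)(c)=W_t(c)$. Every other pair $(t,c)$ corresponds to an entry where $z$ differs from the encoding, to a stale switch in a column that passes (T4), or to a column that fails (T4). Therefore
\[
\sum_t\dist(w(s_t),W_t)\le\frac{mL}{800}+4mL\,\bar u(k)+2mL\,\varphi_4(k).
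\]
Compare this with~\eqref{eq:forge}. In both cases we conclude that, with probability at least $0.9$,
\[
3200\,\bar u(k)+1600\,\varphi_4(k)+\frac4\beta\,\varphi_6(k)\ge1.
\]
Take expectations, average over $k$, and use~\eqref{eq:unclean} with $3200\tau=0.32$. The lower long-run average of $\sum_j\E\varphi_j(k)$ is at least $\frac12(6400+4/\beta)^{-1}$. Each group makes up at least $1/12$ of the subsystems, so $J(Y^\varepsilon)\ge2\eta_0$.

\smallskip
\emph{Second network.} If the game is winning, the controller starts a new copy at every step. The copy that ends at time $k$ plays round $t$ at time $k-m+t$, with challenge $r(k-m+t)$, and writes $W_t$ into the switches $(t,c)$. At time $k$ the proof switches are set for this copy. Tests fail only if $|\xi_{i(c)}|>M$ or the copy was lost, so $J(Y)\le\eta_0$.

If the game is robustly losing, fix a policy and a time $k\ge m$, and let $\mathcal T=\{k-m+1,\dots,k\}$. For $s=k-m+t$, let $w(s)$ be the word $(p_{t,c}(s))_c$ with its first half replaced by the repetition of $r(s)$. Let $mL\,\bar u(k)$ be the total number of entries changed by these replacements. Define $\varphi_5,\varphi_6$ from (T5$'$) and (T6$'$). As before, the long-run average of $\E\bar u$ is at most that of $\E\varphi_5+\tau$.

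By Lemma~\ref{lem:pcpp}, either $\varphi_6(k)\ge\beta$, or some accepted transcript has
\[
\sum_t\dist(w(k-m+t),W_t)\le\frac{mL}{800}+mL\,\bar u(k).
\]
By Lemma~\ref{lem:forge}, $800\,\bar u(k)+\varphi_6(k)/\beta\ge1$ with probability at least $0.9$. Averaging as above gives $J(Y^\varepsilon)\ge2\eta_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eta\le\eta_0$, and fix $g\le\theta/(2\mu)$ as small as desired. The upper bounds in (i)--(iii) follow from Theorem~\ref{thm:upper}, since $k_d$ and $1/\varepsilon$ are at most the input size. If $a>1$ and $\varepsilon_0$ is small, then $\lceil\varepsilon^{-a}\rceil\ge C_0\varepsilon^{-1}\log^2(2/\varepsilon)$. So the upper bound in (iv) follows from Theorem~\ref{thm:static}.

For the lower bounds in (i)--(iii) we take $\alpha=\eta_0$, and recall that $\varepsilon$ may always be decreased.

For (i) and (ii), start from a game with $j=1$ or $j=O(\log n)$ rounds, respectively. Apply Lemma~\ref{lem:compile}(a) and the second network of Theorem~\ref{thm:hard}. This takes polynomial time. The precision $c_g'g^{4j}$ is constant in the first case and inverse polynomial in the second.

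For (iii), apply Lemma~\ref{lem:compile}(b) and the first network, which has $k_d=2m$. Since $a<1$, the sequence $\lceil j^a\rceil$, $j\ge1$, takes every positive integer value. So we can choose an integer $1/\varepsilon$, polynomial in $m$, with $\lceil\varepsilon^{-a}\rceil=2m$. Then $\varepsilon<(2m-1)^{-1/a}\le\min\{\varepsilon_0,c_g/k_d\}$ for all large $m$. Truth of quantified Boolean formulas is $\PS$-complete, so the claim follows.

For (iv), the PCP theorem~\cite{ALM98} gives $\beta'>0$ for which it is $\NP$-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates a fraction $\beta'$ of the clauses. Use one switch per variable and one test per clause, with a small constant $\varepsilon$ and $k_d=\lceil\varepsilon^{-a}\rceil$. For a satisfiable formula, switching once to a satisfying assignment gives $J(Y)=0$. In the other case $J(Y^\varepsilon)\ge\beta'/2$. This proves $\NP$-hardness with $\alpha=0$ for $\eta\le\beta'/2$.
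\end{proof}

\end{document}
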